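\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\theoremstyle{definition}
\newtheorem{Exam}[The]{Example}
\newtheorem{Cox}[The]{Counterexample}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}
\newcommand{\st}{\textup{st}}
\newcommand{\hr}{\textup{hr}}
\newcommand{\rh}{\textup{rh}}
\newcommand{\eqd}{\overset{\textup{d}}{=}}

\begin{document}

\title{Hazard rate comparisons of relevation and replacement by a new unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For NBU units, relevation is known to give stochastically earlier and more numerous failures than replacement by a new unit. We sharpen this comparison for independent continuous lifetimes with support $[0,\infty)$. The numbers of failures are ordered in the hazard rate order for NBU or NWU units whose hazards are proportional, with increasing or convex coefficients. This covers minimal repair and generalized Yule processes. The failure times are ordered in the hazard rate order for every sequence of IFR units, and for DFR units under a relative ageing condition. Counterexamples show that the conditions linking the units cannot be omitted. We also prove that the vectors of failure times are stochastically ordered exactly when the units after the first are all NBU or all NWU.
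\end{abstract}

\section{Introduction}

Under a relevation policy (Krakowski, 1973; Baxter, 1982), a failed unit is exchanged for a working unit of the same age. If the successive units have independent lifetimes $X_1,X_2,\ldots$, with survival functions $\overline F_1,\overline F_2,\ldots$, then the failure times $T_1,T_2,\ldots$ form a Markov chain with $T_0=0$ and
\begin{equation}\label{rel}
P(T_n>t\mid T_{n-1}=s)=\frac{\overline F_n(t)}{\overline F_n(s)},\quad 0\le s\le t.
\end{equation}
If new units are installed instead, the failure times are $T'_n=X_1+\cdots+X_n$. We write $N(t)$ and $N'(t)$ for the corresponding numbers of failures in $[0,t]$.

Belzunce, Mart\'{\i}nez-Riquelme, Mercader and Ruiz (2026, Theorem 3.2) proved that, if all the units are NBU [NWU], then
\begin{equation}\label{old}
(T_1,\ldots,T_n)\le_{\st}[\ge_{\st}](T'_1,\ldots,T'_n)\quad\text{and}\quad N'(t)\le_{\st}[\ge_{\st}]N(t).
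\end{equation}
For IFR [DFR] units, their Theorem 3.3 orders the two vectors in the dynamic hazard rate order. That order concerns the intensity of the next failure given the complete past, and it does not pass to the marginals (see Counterexample \ref{coxdfr}). Thus neither result answers the following questions. Given that at least $n$ failures occur by time $t$, which policy is more likely to produce a further one by that time? Given that a stock of $n$ units has lasted until time $t$, under which policy will it last longer? These questions ask for the univariate hazard rate order between $N(t)$ and $N'(t)$, and between $T_n$ and $T'_n$.

For identical units, the second inequality in \eqref{old} is the classical Poisson bound for the number of renewals (Barlow and Proschan, 1975, Chapter 6). Comparisons of whole failure processes were developed by Block, Langberg and Savits (1993), Shaked and Szekli (1995) and, for imperfect repair, by Kijima (1989) and Last and Szekli (1998). Yue and Cao (2001), Belzunce, Ortega and Ruiz (2005) and Zhang and Li (2010) compare policies in weaker orders, under ageing notions weaker than NBU. Preservation of the hazard rate order under sums is treated in Shaked and Shanthikumar (2007) and, recently, in Sang\"uesa (2026). We are not aware of earlier answers to the two questions above.

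Our results are for continuous lifetimes with support $[0,\infty)$. We first show that the vector comparison in \eqref{old} holds if, and only if, $X_2,\ldots,X_n$ are NBU [NWU]. We then strengthen the conclusions. For the numbers of failures we obtain
\[
N'(t)\le_{\hr}[\ge_{\hr}]N(t)
\]
under the same NBU [NWU] assumption, provided that the hazards are proportional with increasing or convex coefficients. We also obtain it for IFRA [DFR] units under a relative ageing condition, without proportionality. For the failure times we obtain
\[
T_n\le_{\hr}T'_n
\]
for every sequence of IFR units, in a conditional form which also implies the dynamic hazard rate order. The opposite inequality holds for DFR units if the ratio of each hazard rate to the preceding one is decreasing. The main tools are a coupling which inserts one extra failure into a conditioned birth process, and a version of a theorem of Efron (1965) for IFR variables.

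Section \ref{S2} contains the definitions and the known results that we use. The comparisons and counterexamples are in Section \ref{S3}. Section \ref{S4} treats minimal repair, generalized Yule processes and imperfect repair, and Section \ref{S5} concludes.

Monotonicity is always meant in the weak sense, and coordinatewise for functions of several variables. We write $[X\mid A]$ for a variable with the conditional law of $X$ given $A$, $\eqd$ for equality of laws, and $\wedge$, $\vee$ for minimum and maximum.

\section{Preliminaries on the two policies, stochastic orders and ageing}\label{S2}

\emph{Throughout the paper, $X_1,X_2,\ldots$ are independent and have continuous distribution functions $F_n$ with support $[0,\infty)$.} This includes the setting of Belzunce et al.\ (2026), where the intensities are positive and finite. The cumulative hazard $H_n=-\log\overline F_n$ is then an increasing bijection of $[0,\infty)$, and $H_n(X_n)$ is standard exponential. The hazard rate, when it exists, is denoted by $r_n$.

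For an increasing bijection $H$ of $[0,\infty)$, let
\[
x\oplus_H y=H^{-1}(H(x)+H(y)),\qquad \ell_H(x,y)=x+y-(x\oplus_H y).
\]
The operation $\oplus_H$ is continuous, increasing, commutative and associative. We write $\oplus_n$ and $\ell_n$ when $H=H_n$. Since $x\oplus_nX_n\eqd[X_n\mid X_n>x]$, by \eqref{rel} we may realize both policies on one probability space as
\begin{equation}\label{rep}
T_n=T_{n-1}\oplus_nX_n,\qquad T'_n=T'_{n-1}+X_n,\qquad T_0=T'_0=0.
\end{equation}
This is the usual construction of records from exponential variables.

The lifetime $X_n$ is NBU [NWU] if $H_n$ is superadditive [subadditive], IFRA if $H_n(x)/x$ is increasing, and IFR [DFR] if $H_n$ is convex [concave]. More generally, a random variable is IFR if its survival function is log-concave. Recall that IFR $\Rightarrow$ IFRA $\Rightarrow$ NBU and DFR $\Rightarrow$ NWU. We need two properties of $\ell_H$.

\begin{itemize}
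\item[(P1)] $X_n$ is NBU [NWU] if, and only if, $\ell_n\ge[\le]\,0$.
\item[(P2)] If $H$ is convex, then $\ell_H$ is non negative and increasing.
\end{itemize}

The first restates the definition. For the second, let $z=x\oplus_Hy\ge x$ and $\delta>0$. Convexity gives $H(z+\delta)-H(z)\ge H(x+\delta)-H(x)$, that is, $(x+\delta)\oplus_Hy\le z+\delta$. So $\ell_H$ increases in $x$ and, by symmetry, in $y$. Finally, $\ell_H(0,0)=0$.

Let $X$ and $Y$ have distribution functions $F$ and $G$. We write $X\le_{\hr}Y$ (hazard rate order) if $\overline F/\overline G$ is decreasing where $\overline G>0$ and $\overline F=0$ elsewhere. We write $X\le_{\rh}Y$ (reversed hazard rate order) if $F(y)G(x)\le F(x)G(y)$ for $x\le y$. For random variables or vectors, $X\le_{\st}Y$ means that $E\phi(X)\le E\phi(Y)$ for all bounded increasing Borel functions $\phi$; continuous ones suffice. Equivalently, there are copies with $X\le Y$ almost surely. Each of $\le_{\hr}$ and $\le_{\rh}$ implies $\le_{\st}$ and is implied by the likelihood ratio order (see Shaked and Shanthikumar, 2007). For $t>0$, put
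\[
\gamma_n(t)=\frac{P(N'(t)\ge n)}{P(N(t)\ge n)}=\frac{P(T'_n\le t)}{P(T_n\le t)},\qquad n\ge1,
\]
so that $\gamma_1(t)=1$. Then $N'(t)\le_{\st}N(t)$ says that $\gamma_n(t)\le1$ for all $n$, whereas $N'(t)\le_{\hr}[\ge_{\hr}]N(t)$ says that $\gamma_n(t)$ is decreasing [increasing] in $n$.

A \emph{history} at time $t$ is the list of failure times in $[0,t]$. Let $h_t$ be a history of the relevation policy with $j$ failures. Let $h'_t$ be a history of the replacement policy with $i$ failures, the last one at time $s\le t$ (with $s=0$ if $i=0$). By the Markov property, $[T_k\mid h_t]\eqd V_k$ for $k>j$ and $[T'_k\mid h'_t]\eqd U_k$ for $k>i$, where
\begin{equation}\label{cond}
\begin{aligned}
V_j&=t, & V_m&=V_{m-1}\oplus_mX_m\quad(m>j),\\
U_{i+1}&=s+\big((t-s)\oplus_{i+1}X_{i+1}\big),\quad & U_m&=U_{m-1}+X_m\quad(m>i+1).
\end{aligned}
\end{equation}
We always use these versions of the conditional laws. The case $t=i=j=0$ gives the unconditional laws.

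To finish, we list the known results that will be used.

\begin{itemize}
\item[(K1)] If $Z_1,\ldots,Z_n$ are independent with log-concave densities, then $[(Z_1,\ldots,Z_n)\mid\sum Z_i=s]$ is stochastically increasing in $s$ (Efron, 1965).
\item[(K2)] The IFR property and log-concavity of the density are preserved by sums of independent variables (Barlow and Proschan, 1975; Saumard and Wellner, 2014).
\item[(K3)] Let $Y_1,\ldots,Y_n$ be independent, and likewise $Z_1,\ldots,Z_n$, all with log-concave distribution functions. If $Y_i\le_{\rh}Z_i$ for all $i$, then $\sum Y_i\le_{\rh}\sum Z_i$ (Shaked and Shanthikumar, 2007, Section 1.B; Sang\"uesa, 2026, Theorem 4.12).
\item[(K4)] If $p,q$ are positive and integrable on $(0,b]$ and $q/p$ is increasing, then $\int_0^xq\big/\int_0^xp$ is increasing on $(0,b]$ (the monotone form of l'H\^opital's rule).
\end{itemize}

\section{Comparison of the numbers of failures and of the failure times}\label{S3}

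We start by determining exactly when the vector comparison in \eqref{old} holds. Sufficiency is essentially Theorem 3.2 of Belzunce et al.\ (2026); the new part is necessity.

\begin{The}\label{Tiff}
Let $n\ge2$. Then $(T_1,\ldots,T_n)\le_{\st}[\ge_{\st}](T'_1,\ldots,T'_n)$ if, and only if, $X_2,\ldots,X_n$ are NBU \textup{[}NWU\textup{]}.
\end{The}

\begin{proof}
We treat the NBU case; the other is symmetric. If $X_2,\ldots,X_n$ are NBU, then \eqref{rep} and (P1) give $T_k\le T'_k$ for all $k\le n$.

Conversely, take almost surely ordered copies of the two vectors. Their first coordinates have the same law, so they coincide almost surely. Hence, for $x\ge0$, $\varepsilon>0$ and $\phi$ bounded, continuous and increasing,
\[
E[\phi(T_2,\ldots,T_n)\mid x\le X_1\le x+\varepsilon]\le E[\phi(T'_2,\ldots,T'_n)\mid x\le X_1\le x+\varepsilon].
\]
Both vectors are continuous functions of $(X_1,\ldots,X_n)$. Letting $\varepsilon\downarrow0$, we find that $(T_2,\ldots,T_n)\le_{\st}(T'_2,\ldots,T'_n)$ when $X_1$ is replaced in \eqref{rep} by any constant $x\ge0$. In particular $[X_2\mid X_2>x]\le_{\st}x+X_2$, so $X_2$ is NBU. For $x=0$, the two vectors are the failure times generated by $X_2,\ldots,X_n$. By induction on $n$, $X_3,\ldots,X_n$ are NBU as well.
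\end{proof}

We now turn to stronger conclusions, beginning with the numbers of failures. Here some link between the units is needed, even if all of them are IFR.

\begin{Cox}\label{coxcount}
Let $H_1(x)=H_3(x)=x$ and $H_2(x)=x+x^2$. As $t\downarrow0$, we have $P(T_2\le t)\sim t^2/2$ and
\[
P(T_2\le t)-P(T'_2\le t)=\int_0^te^{-x-H_2(t-x)}\big(1-e^{-2x(t-x)}\big)dx\sim\frac{t^3}{3}.
\]
Since $T_3=T_2+X_3$ and $T'_3=T'_2+X_3$, the corresponding quantities for the third failure are equivalent to $t^3/6$ and $t^4/12$. Thus $1-\gamma_2(t)\sim2t/3$ and $1-\gamma_3(t)\sim t/2$. For small $t$ we get $\gamma_1(t)>\gamma_2(t)<\gamma_3(t)$, so $N(t)$ and $N'(t)$ are not comparable in the hazard rate order.
\end{Cox}

One suitable link is proportionality of the hazards, with coefficients $a_k>0$ such that
\begin{equation}\label{C}
a_{k+2}-a_{k+1}\ge\min\{0,\,a_{k+1}-a_k\},\quad\text{for all }k\ge1.
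\end{equation}
Every increasing sequence and every convex sequence satisfies \eqref{C}. The condition is used through the following coupling.

\begin{Lem}\label{Lins}
Let $Z_1,Z_2,\ldots$ be independent exponential variables whose rates $a_1,a_2,\ldots$ satisfy \eqref{C}. Let $R_n=Z_1+\cdots+Z_n$ have density $g_n$, and let $\mu_{n,\rho}$ be the law of the set $\{R_1,\ldots,R_{n-1}\}$ given $R_n=\rho$. Then, for all $n\ge1$,
\begin{itemize}
\item[a)] $g_{n+1}/g_n$ is increasing on $(0,\infty)$;
\item[b)] for every $\rho>0$ there are random sets $A\subset B$ with laws $\mu_{n,\rho}$ and $\mu_{n+1,\rho}$, respectively.
\end{itemize}
\end{Lem}

\begin{proof}
Part a) is standard. By (K2), $g_n$ is log-concave, and so $g_{n+1}(x)/g_n(x)=E[g_n(x-Z_{n+1})/g_n(x)]$ is increasing.

For b), note that the density of $(R_1,\ldots,R_n)$ is
\[
a_1\cdots a_n\exp\Big\{\sum_{k<n}(a_{k+1}-a_k)x_k-a_nx_n\Big\},\qquad 0<x_1<\cdots<x_n.
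\]
Put $Q_0=1$ and $Q_k(x)=\int_0^xe^{(a_{k+1}-a_k)y}Q_{k-1}(y)\,dy$. Then $g_n(x)=a_1\cdots a_ne^{-a_nx}Q_{n-1}(x)$, and for $n\ge2$ the law $\mu_{n,\rho}$ is described recursively as follows.
\begin{itemize}
\item[(R)] The largest point has distribution function $Q_{n-1}(\cdot)/Q_{n-1}(\rho)$ on $(0,\rho)$. Given that it equals $v$, the other points have law $\mu_{n-1,v}$.
\end{itemize}

We claim that $Q_{k+1}/Q_k$ is increasing for all $k\ge0$. This is clear for $k=0$. For $k\ge1$, the ratio of the derivatives is
\[
\frac{Q'_{k+1}(x)}{Q'_k(x)}=e^{(a_{k+2}-2a_{k+1}+a_k)x}\,\frac{Q_k(x)}{Q_{k-1}(x)}=\frac{e^{(a_{k+2}-a_{k+1})x}}{a_{k+1}}\,\frac{g_{k+1}(x)}{g_k(x)}.
\]
By \eqref{C}, at least one of the two exponential factors is increasing. So this ratio is increasing, by the induction hypothesis or by a), and (K4) gives the claim. Also $Q_{k+1}(x)/Q_k(x)\to0$ as $x\downarrow0$, because $Q_k(x)\sim x^k/k!$.

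We construct $(A,B)$ by induction on $n$. All draws can be made with quantile functions, so the construction is measurable in $\rho$. For $n=1$, $A$ is empty and there is nothing to prove. For $n\ge2$, the claim allows us to take independent variables $Y$ and $C$ on $(0,\rho)$ with
\[
P(Y\le x)=\frac{Q_{n-1}(x)}{Q_{n-1}(\rho)},\qquad P(C\le x)=\frac{Q_n(x)/Q_{n-1}(x)}{Q_n(\rho)/Q_{n-1}(\rho)}.
\]
Given $(Y,C)$, use the induction hypothesis to draw $A_0\subset B_0$ with laws $\mu_{n-1,Y}$ and $\mu_{n,Y}$, and set
\[
A=A_0\cup\{Y\},\qquad
B=\begin{cases}B_0\cup\{Y\}&\text{if }C\le Y,\\ A\cup\{C\}&\text{if }C>Y.\end{cases}
\]
Clearly $A\subset B$, and $A$ has law $\mu_{n,\rho}$ by (R). The largest point of $B$ is $Y\vee C$, whose distribution function is $Q_n(\cdot)/Q_n(\rho)$.

Now condition on $Y\vee C=v$ and on which of the two cases occurs. If $C\le Y$, the rest of $B$ is $B_0$, which has law $\mu_{n,v}$. If $C>Y$, then by independence $Y$ has conditional distribution function $Q_{n-1}(\cdot)/Q_{n-1}(v)$ on $(0,v)$. The rest of $B$ is then $A$, which by (R) again has law $\mu_{n,v}$. Applying (R) with $n+1$ in place of $n$, we conclude that $B$ has law $\mu_{n+1,\rho}$.
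\end{proof}

We can now state the result for the numbers of failures. Its second condition uses a notion of relative ageing studied by Sengupta and Deshpande (1994). It holds, for instance, for Weibull units with shapes $1\le\beta_1\le\beta_2\le\cdots$ and arbitrary scales.

\begin{The}\label{Tcount}
Assume that one of the following conditions holds:
\begin{itemize}
\item[a)] every $X_k$ is NBU \textup{[}NWU\textup{]}, and $H_k=a_kH$ for a fixed $H$ and coefficients satisfying \eqref{C};
\item[b)] every $X_k$ is IFRA \textup{[}DFR\textup{]}, and $H_{k+1}/H_k$ is increasing \textup{[}decreasing\textup{]} for every $k$.
\end{itemize}
Then
\[
N'(t)\le_{\hr}[\ge_{\hr}]N(t),\quad\text{for all }t>0.
\]
\end{The}

\begin{proof}
\emph{Case a).} The variables $Z_k=H(X_k)$ are as in Lemma \ref{Lins}, and by \eqref{rep},
\[
T_n=H^{-1}(R_n),\qquad T'_n=H^{-1}(Z_1)+\cdots+H^{-1}(Z_n).
\]
Let $u=H(t)$ and $\psi_n(\rho)=P(T'_n\le t\mid R_n=\rho)$. Note that $\psi_1$ is the indicator of $(0,u]$. Given $R_n=\rho$, the points $R_1,\ldots,R_{n-1}$ cut $[0,\rho]$ into intervals, and $T'_n$ is the sum of $H^{-1}$ over their lengths. In the coupling of Lemma \ref{Lins} b), passing from $n$ to $n+1$ splits one of these intervals in two.

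In the NBU case $H^{-1}$ is subadditive, so splitting increases the sum. Thus $\psi_{n+1}\le\psi_n\le\psi_1$, and every $\psi_n$ vanishes on $(u,\infty)$. Moreover, $\psi_n$ is decreasing by (K1), and $[R_n\mid R_n\le u]\le_{\st}[R_{n+1}\mid R_{n+1}\le u]$ by Lemma \ref{Lins} a). Therefore
\begin{align*}
\gamma_{n+1}(t)&=E[\psi_{n+1}(R_{n+1})\mid R_{n+1}\le u]\le E[\psi_n(R_{n+1})\mid R_{n+1}\le u]\\
&\le E[\psi_n(R_n)\mid R_n\le u]=\gamma_n(t).
\end{align*}

In the NWU case $H^{-1}$ is superadditive, so $\psi_{n+1}\ge\psi_n\ge\psi_1$. Hence
\[
\gamma_n(t)=1+\int_u^\infty\psi_n(\rho)\left(\int_0^u\frac{g_n(x)}{g_n(\rho)}\,dx\right)^{-1}d\rho.
\]
For $x\le\rho$, the ratio $g_n(x)/g_n(\rho)$ decreases in $n$ by Lemma \ref{Lins} a). So $\gamma_n(t)$ increases in $n$.

\medskip
\emph{Case b).} We place a homogeneous birth process between the two policies. Rescale time so that $t=1$. Put $c_k=H_k(1)$, $L_k=H_k/c_k$ and $Z_k=L_k(X_k)$, which is exponential with rate $c_k$. Let $R_n=Z_1+\cdots+Z_n$ have distribution function $G_n$.

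Write $Y\preceq W$ if $P(W\le x)/P(Y\le x)$ is increasing on $(0,1]$, that is, if $[Y\mid Y\le1]\le_{\rh}[W\mid W\le1]$. All distribution functions involved are positive on $(0,1]$. This relation is transitive, and it is preserved by increasing bijections of $[0,\infty)$ which fix $1$. It is also preserved by adding an independent exponential variable $Z$ of rate $c$. This follows from (K4) and
\[
P(Y+Z\le x)=ce^{-cx}\int_0^xe^{cy}P(Y\le y)\,dy.
\]

\emph{Step 1.} Adjoin to $Z_1,\ldots,Z_n$ an independent uniform variable on $(0,2)$, and condition on the total being $x$. By (K1),
\begin{equation}\label{efr}
[(Z_1,\ldots,Z_n,x-R_n)\mid R_n\le x]\ \text{ is stochastically increasing in }x\in(0,1].
\end{equation}
We have $G_n(x)=c_1\cdots c_n\,x^n\int e^{-x\sum c_kz_k}dz$, the integral being over $\{z\ge0:\sum z_k\le1\}$. Hence
\[
\frac{xG'_n(x)}{G_n(x)}=n-E\Big[\sum_{k\le n}c_kZ_k\,\Big|\,R_n\le x\Big],
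\]
and by \eqref{efr} the increasing function $\log G_n(e^s)$ is concave on $(-\infty,0]$.

Let $\kappa$ be an increasing bijection of $[0,\infty)$ with $\kappa(1)=1$ and $\kappa(x)/x$ increasing. For $0<x<y\le1$, the interval $[\log\kappa(x),\log\kappa(y)]$ starts no later than $[\log x,\log y]$ and is at least as long. So $G_n(\kappa(y))/G_n(\kappa(x))\ge G_n(y)/G_n(x)$, which gives
\begin{equation}\label{star}
\kappa(R_n)\preceq R_n\preceq\kappa^{-1}(R_n).
\end{equation}
If instead $\kappa(x)/x$ is decreasing, applying this to $\kappa^{-1}$ reverses both relations. The same statements hold for each $Z_k$ in place of $R_n$.

\emph{Step 2.} We show that $R_n\preceq[\succeq]\,T'_n$. Since $X_k=L_k^{-1}(Z_k)$, Step 1 gives $Z_k\preceq[\succeq]\,X_k$.

In the IFRA case, $F_k(x)/P(Z_k\le x)$ is therefore continuous and increasing on $(0,1]$, with value $1$ at $x=1$. It is thus the distribution function of a variable $C_k$ with values in $[0,1]$. Take the $C_k$ independent of each other and of the $Z_k$. The distribution function of $Z_k\vee C_k$ equals $F_k$ on $[0,1]$, so for $x\in(0,1]$,
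\[
\frac{P(T'_n\le x)}{G_n(x)}=P\Big(\sum_{k\le n}(C_k-Z_k)^+\le x-R_n\,\Big|\,R_n\le x\Big).
\]
For fixed values of the $C_k$, the event is increasing in $(Z_1,\ldots,Z_n,x-R_n)$. By \eqref{efr}, the ratio increases in $x$.

In the DFR case, each $F_k$ is concave on $[0,\infty)$, so (K3) applies to the variables $[X_k\mid X_k\le1]$ and $[Z_k\mid Z_k\le1]$. On $(0,1]$, the distribution functions of their sums are proportional to those of $T'_n$ and $R_n$. Hence $T'_n\preceq R_n$.

\emph{Step 3.} We show that $L_{n+1}(T_n)\preceq[\succeq]\,R_n$. Suppose that $L_n(T_n)\preceq[\succeq]\,R_n$, which holds for $n=1$ because $L_1(T_1)=R_1$. For $\kappa=L_{n+1}\circ L_n^{-1}$, the ratio $\kappa(x)/x$ is increasing [decreasing] by hypothesis. By Step 1,
\[
L_{n+1}(T_n)\preceq[\succeq]\,\kappa(R_n)\preceq[\succeq]\,R_n.
\]
Since $L_{n+1}(T_{n+1})=L_{n+1}(T_n)+Z_{n+1}$, adding $Z_{n+1}$ gives $L_{n+1}(T_{n+1})\preceq[\succeq]\,R_{n+1}$, which completes the induction.

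\emph{Step 4.} The function $\phi(y)=1-e^{-c_{n+1}(1-y)}$ is decreasing. In the IFRA case $F_{n+1}(1-y)\le\phi(y)$ on $[0,1]$, so Steps 2 and 3 give
\begin{align*}
P(T'_{n+1}\le1\mid T'_n\le1)&\le E[\phi(T'_n)\mid T'_n\le1]\le E[\phi(R_n)\mid R_n\le1]\\
&\le E[\phi(L_{n+1}(T_n))\mid T_n\le1]=P(T_{n+1}\le1\mid T_n\le1).
\end{align*}
This is $\gamma_{n+1}(1)\le\gamma_n(1)$. In the DFR case all three inequalities are reversed.
\end{proof}

Next we consider the failure times. We cannot use (K1), because an IFR density need not be log-concave. The proof of the next lemma follows Efron's inductive scheme, but conditions on the sum exceeding a level. For related monotonicity results see Shanthikumar (1987) and Pellerey and Navarro (2022).

\begin{Lem}\label{Lifr}
Let $Z_1,\ldots,Z_n$ be independent non negative IFR variables with continuous and everywhere positive survival functions, and let $S_n=Z_1+\cdots+Z_n$. If $D:[0,\infty)^n\to[0,\infty)$ is an increasing Borel function, then
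\[
S_n-D(Z_1,\ldots,Z_n)\le_{\hr}S_n.
\]
The same holds if $D$ also depends on a random element independent of $(Z_1,\ldots,Z_n)$.
\end{Lem}

\begin{proof}
Let $S_0=0$ and $S_m=Z_1+\cdots+Z_m$. For $t\in\mathbb R$, let $q_m(t,\cdot)$ be the quantile function of $[Z_m\mid S_m>t]$. We first show that
\begin{equation}\label{quant}
q_m(t,p)\ \text{ and }\ t-q_m(t,p)\ \text{ are increasing in }t.
\end{equation}

The first assertion is clear for $m=1$. For $m\ge2$ and $s<t$, the density of $[Z_m\mid S_m>t]$ with respect to the law of $[Z_m\mid S_m>s]$ is proportional to $P(S_{m-1}>t-z)/P(S_{m-1}>s-z)$. This increases in $z$, because $S_{m-1}$ is IFR by (K2). So the two laws are stochastically ordered.

For the second assertion, let $\overline G$ be the survival function of $Z_m$ and fix $c\in\mathbb R$. Then
\begin{align*}
\frac{P(Z_m>t-c,\ S_m>t)}{\overline G(t-c)}&=E\left[\frac{\overline G\big(t-(S_{m-1}\wedge c)\big)}{\overline G(t-c)}\right],\\
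\frac{P(Z_m\le t-c,\ S_m>t)}{\overline G(t-c)}&=E\left[\frac{\overline G\big(t-(S_{m-1}\vee c)\big)}{\overline G(t-c)}\right]-1.
\end{align*}
Since $\overline G$ is log-concave, the first expression decreases in $t$ and the second increases. Hence $P(Z_m-t>-c\mid S_m>t)$ decreases in $t$ for every $c$, and \eqref{quant} follows.

Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $(0,1)$. Put $\tau_n(t)=t$ and, for $m=n,\ldots,1$,
\[
Z_m(t)=q_m(\tau_m(t),\xi_m),\qquad \tau_{m-1}(t)=\tau_m(t)-Z_m(t).
\]
Given $S_m>\tau$ and $Z_m=z$, the vector $(Z_1,\ldots,Z_{m-1})$ has its conditional law given $S_{m-1}>\tau-z$. It follows that
\[
(Z_1(t),\ldots,Z_n(t),\tau_0(t))\eqd[(Z_1,\ldots,Z_n,t-S_n)\mid S_n>t].
\]
By \eqref{quant} and backward induction, every $Z_m(t)$ and every $\tau_m(t)$ increases in $t$. Therefore
\[
\frac{P(S_n-D(Z_1,\ldots,Z_n)>t)}{P(S_n>t)}=P\big(D(Z_1(t),\ldots,Z_n(t))+\tau_0(t)<0\big)
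\]
decreases in $t$; the equality uses $D\ge0$. For the last statement, average this ratio over the additional random element.
\end{proof}

For IFR units no link between the distributions is required.

\begin{The}\label{Tifr}
If every $X_k$ is IFR, then
\[
T_n\le_{\hr}T'_n,\quad\text{for all }n\ge1.
\]
More generally, if the histories $h_t$ and $h'_t$ contain $j$ and $i$ failures, respectively, with $j\ge i$, then $[T_n\mid h_t]\le_{\hr}[T'_n\mid h'_t]$ for all $n>j$.
\end{The}

\begin{proof}
We use \eqref{cond}. Let $y=t-s$, $Z_{i+1}=(y\oplus_{i+1}X_{i+1})-y$, and $Z_m=X_m$ for $m>i+1$. As $Z_{i+1}$ is a residual lifetime of $X_{i+1}$, these variables satisfy the assumptions of Lemma \ref{Lifr}. Also $U_m=t+Z_{i+1}+\cdots+Z_m$. We claim that, for $m>j$, both $V_m$ and $U_m-V_m$ are non negative, continuous and increasing functions of $(Z_{i+1},\ldots,Z_m)$.

Let $m=j+1$. If $j>i$, then $V_m=t\oplus_mZ_m$ and
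\[
U_m-V_m=Z_{i+1}+\cdots+Z_j+\ell_m(t,Z_m).
\]
If $j=i$, choose $b\ge0$ with $b\oplus_my=t$, which is possible since $y\le t$. By associativity, $V_m=b\oplus_m(y+Z_m)$, and so
\[
U_m-V_m=\ell_m(b,y+Z_m)-\ell_m(b,y).
\]
In both cases the claim follows from (P2). For $m>j+1$ it follows by induction from (P2) and
\[
V_m=V_{m-1}\oplus_mZ_m,\qquad U_m-V_m=(U_{m-1}-V_{m-1})+\ell_m(V_{m-1},Z_m).
\]
Lemma \ref{Lifr} with $D=U_n-V_n$ now gives $V_n-t\le_{\hr}U_n-t$.
\end{proof}

The dynamic hazard rate order compares the hazard rates of $[T_n\mid h_t]$ and $[T'_n\mid h'_t]$ at the single instant $t$, for certain pairs of histories with $j\ge i$. Theorem \ref{Tifr} compares them at that instant and at all later ones. It therefore contains the IFR part of Theorem 3.3 of Belzunce et al.\ (2026).

\begin{Rem}
The IFR assumption is sharp in two senses. First, suppose that the conditional comparison holds with $i=j=n-1\ge1$, for all $0<s<t$. Then $\overline F_n(x)/\overline F_n(x-s)$ decreases in $x>s$ for every $s>0$, so $X_n$ is IFR.

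Second, suppose that $X_1$ is such that $T_2\le_{\hr}T'_2$ for every IFR unit $X_2$. Take $H_2(x)=(x/c)^m$ and let $m\to\infty$. Then $T_2=(X_1^m+X_2^m)^{1/m}$ and $T'_2$ converge in law to $X_1\vee c$ and $X_1+c$. So $\overline F_1(x)/\overline F_1(x-c)$ decreases in $x>c$ for every $c>0$, and $X_1$ is IFR.
\end{Rem}

Theorem \ref{Tifr} has no unrestricted counterpart for DFR units, although the dynamic hazard rate order does hold for them.

\begin{Cox}\label{coxdfr}
Let $H_k(x)=(x/\sigma_k)^{\beta_k}$, with $0<\beta_1<\beta_2<1$. By l'H\^opital's rule, as $t\to\infty$,
\[
\frac{P(T_2>t)}{\overline F_1(t)}=1+e^{H_1(t)-H_2(t)}\int_0^tr_1(x)e^{H_2(x)-H_1(x)}dx\longrightarrow1.
\]
Since $X_1<T'_2<T_2$ almost surely, the ratio $P(T'_2>t)/P(T_2>t)$ equals $1$ at $t=0$, tends to $1$ at infinity, and is not constant. So $T_2$ and $T'_2$ are not comparable in the hazard rate order.
\end{Cox}

The order is recovered when $r_{k+1}/r_k$ is decreasing, that is, when $H_{k+1}\circ H_k^{-1}$ is concave. For two Weibull units with shapes below $1$ this means $\beta_1\ge\beta_2$, so in that family the condition is also necessary.

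\begin{The}\label{Tdfr}
If every $X_k$ is DFR and every $H_{k+1}\circ H_k^{-1}$ is concave, then
\[
T'_n\le_{\hr}T_n,\quad\text{for all }n\ge1.
\]
More generally, if the histories $h_t$ and $h'_t$ contain $j$ and $i$ failures, respectively, with $i\ge j$, then $[T'_n\mid h'_t]\le_{\hr}[T_n\mid h_t]$ for all $n>i$.
\end{The}

\begin{proof}
We use \eqref{cond} again. First, for $m>j$, both $H_m(V_m)$ and $H_{m+1}(V_m)$ are IFR, with continuous and positive survival functions. Indeed, $H_{j+1}(V_{j+1})$ is a shifted exponential variable. A concave increasing bijection $\kappa$ of $[0,\infty)$ preserves the IFR property, since it composes the cumulative hazard with the convex function $\kappa^{-1}$. This takes us from $H_m(V_m)$ to $H_{m+1}(V_m)$. Then (K2) takes us to $H_{m+1}(V_{m+1})=H_{m+1}(V_m)+H_{m+1}(X_{m+1})$.

We prove $U_m\le_{\hr}V_m$ by induction on $m\ge i+1$. Both $U_{i+1}$ and $V_{i+1}$ exceed $t$ almost surely. For $x\ge t$,
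\[
\frac{P(U_{i+1}>x)}{\overline F_{i+1}(x)}=\frac{e^{H_{i+1}(x)-H_{i+1}(x-s)}}{\overline F_{i+1}(t-s)},\qquad
\frac{P(V_{i+1}>x)}{\overline F_{i+1}(x)}=E\left[\frac1{\overline F_{i+1}(x\wedge V_i)}\right].
\]
The first ratio decreases in $x$, as $H_{i+1}$ is concave, and the second increases. This settles $m=i+1$.

Let $m>i+1$ and suppose that $U_{m-1}\le_{\hr}V_{m-1}$. Then $P(U_{m-1}>x)/P(V_{m-1}>x)$ is the survival function of a variable $C$ with values in $[0,\infty]$. Taking $C$ independent of the lifetimes, we have $U_{m-1}\eqd V_{m-1}\wedge C$. Put $K=H_m^{-1}$, $Z_1=H_m(V_{m-1})$, $Z_2=H_m(X_m)$ and $W=H_m(C)$, with $H_m(\infty)=\infty$. Then $H_m(V_m)=Z_1+Z_2$, whereas
\[
H_m(U_m)\eqd(Z_1\wedge W)\oplus_KZ_2=Z_1+Z_2-\big\{(Z_1-W)^++\ell_K(Z_1\wedge W,Z_2)\big\}.
\]
Since $K$ is convex, (P2) shows that the term in braces is non negative and increasing in $(Z_1,Z_2)$. The variables $Z_1$ and $Z_2$ are independent and IFR, so Lemma \ref{Lifr} gives $H_m(U_m)\le_{\hr}H_m(V_m)$. Equivalently, $U_m\le_{\hr}V_m$.
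\end{proof}

\begin{Rem}\label{Rlr}
In Theorems \ref{Tcount}, \ref{Tifr} and \ref{Tdfr} the hazard rate order cannot be replaced by the reversed hazard rate order, and hence not by the likelihood ratio order. The ratio $P(N'(t)\le k)/P(N(t)\le k)$ equals $1$ at $k=0$ and tends to $1$, so it is monotone only if $N'(t)\eqd N(t)$. Similarly, suppose that the hazard rates have finite positive limits at $0$. Then $P(T_n\le t)$ and $P(T'_n\le t)$ are both equivalent to $r_1(0+)\cdots r_n(0+)t^n/n!$ as $t\downarrow0$. Their ratio tends to $1$ at both ends, so it is monotone only if $T_n\eqd T'_n$.
\end{Rem}

\section{Applications}\label{S4}

The conditions linking the units hold automatically in the first two models below, which are those considered by Belzunce et al.\ (2026). The third model is a further application of Lemma \ref{Lifr}.

\subsection{Minimal repair and renewal processes}

Let all the units have distribution function $F$ and cumulative hazard $H$. Then $N'$ is a renewal process, $T'_n$ has distribution function $F^{*n}$, and $N$ is the minimal repair process, for which
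\[
P(N(t)=k)=p_k(t)=e^{-H(t)}H(t)^k/k!.
\]
Theorems \ref{Tcount}, \ref{Tifr} and \ref{Tdfr} take the following form.

\begin{The}\label{Tmr}
Let $F$ be continuous with support $[0,\infty)$, and let $n\ge1$.
\begin{itemize}
\item[a)] If $F$ is NBU \textup{[}NWU\textup{]}, then, for all $t>0$,
\[
\frac{F^{*(n+1)}(t)}{F^{*n}(t)}\le[\ge]\,\frac{\sum_{k\ge n+1}p_k(t)}{\sum_{k\ge n}p_k(t)}.
\]
\item[b)] If $F$ is IFR \textup{[}DFR\textup{]}, with density $f$ and hazard rate $r$, then, for almost all $t>0$,
\[
\frac{f^{*n}(t)}{1-F^{*n}(t)}\le[\ge]\,r(t)\,\frac{p_{n-1}(t)}{\sum_{k\le n-1}p_k(t)}.
\]
\end{itemize}
Both bounds are equalities for exponential distributions.
\end{The}

Multiplying the inequalities in a) recovers the Poisson bound $F^{*n}(t)\le[\ge]\sum_{k\ge n}p_k(t)$ of Barlow and Proschan (1975). Thus that bound holds factor by factor, under the same ageing assumption. The next example shows that NBU is not enough for b).

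\begin{Exam}
Let $H(x)=\sin^2x$ on $[0,\pi/2]$ and $H(x)=1+\frac\pi2(x-\frac\pi2)$ for $x>\pi/2$. This NBU distribution, due to Stoyanov, appears in Example 4.2 of Belzunce et al.\ (2026). By Theorem \ref{Tcount}, $N'(t)\le_{\hr}N(t)$ for all $t>0$. On the other hand,
\[
H(x+y)-H(x)-H(y)=2\sin x\sin y\cos(x+y),\qquad x+y\le\pi/2.
\]
So $P(T_2>t)<P(T'_2>t)$ for $0<t<\pi/2$, with equality at $0$ and at $\pi/2$. Hence $T_2$ and $T'_2$ are not comparable in the hazard rate order.
\end{Exam}

\subsection{Generalized Yule and P\'olya processes}

Let $r_n(t)=(\alpha+\beta(n-1))r(t)$, with $\alpha>0$ and $\beta\ge0$. This defines a generalized P\'olya process, and the generalized Yule birth process, with $r_n(t)=(n+1)r(t)$, is a particular case. The coefficients satisfy \eqref{C}, and $H_{n+1}\circ H_n^{-1}$ is linear. Consequently, if $\int_0^xr(y)\,dy$ is superadditive [subadditive], then $N'(t)\le_{\hr}[\ge_{\hr}]N(t)$ for all $t>0$. If $r$ is increasing [decreasing], then in addition $T_n\le_{\hr}[\ge_{\hr}]T'_n$ for all $n$.

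\subsection{Imperfect repair policies}

In the models of Kijima (1989), the $n$th working period starts at a virtual age $v_{n-1}$, with $v_0=0$. Its length can be written as
\[
Y_n=(v_{n-1}\oplus_nX_n)-v_{n-1}=X_n-\ell_n(v_{n-1},X_n).
\]
Let the degrees of repair $A_n\in[0,1]$ be independent of the lifetimes. The virtual age is updated by one of the rules
\[
v_n=(1-A_n)v_{n-1}+A_n(v_{n-1}\oplus_nX_n)\quad\text{or}\quad v_n=A_n(v_{n-1}\oplus_nX_n).
\]
For fixed degrees of repair, $v_n$ is increasing in $(X_1,\ldots,X_n)$ under either rule. If every $X_k$ is IFR, then (P2) allows us to take $D=\sum_{k\le n}\ell_k(v_{k-1},X_k)$ in Lemma \ref{Lifr}, and we obtain
\[
Y_1+\cdots+Y_n\le_{\hr}T'_n,\quad\text{for all }n\ge1.
\]

\section{Conclusions}\label{S5}

For independent continuous lifetimes with support $[0,\infty)$, the multivariate stochastic comparison of the two policies characterizes the NBU [NWU] property of the units after the first. The failure times are ordered in the hazard rate order for all IFR units. The hazard rate comparisons of the failure times of DFR units, and of the numbers of failures, require a link between the units. The links given here cover minimal repair and generalized Yule processes. We have not determined whether \eqref{C} can be dropped from Theorem \ref{Tcount} a) for all NBU or NWU units; by part b), it can be dropped for IFRA and for DFR units.

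\end{document}
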